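# How Many Treatment Arms Does a Matching Market Have? Minimax Regret for Index Matching Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who pairs $n$ job seekers with $n$ caseworkers must choose a matching policy using $N$ past random matches. We determine the minimax regret of this choice when the population distributions of characteristics are known and match costs are only assumed to be bounded. The benchmark is the best member of a $p$-parameter class of policies, each of which matches on $r$ indices per side by solving a smooth, nondegenerate assignment problem. If the class is Lipschitz in its parameter and has enough distinct members, and $n$ exceeds a constant, the minimax regret has exact order $\min\{1,\sqrt{p\,k_r(n)\log n/N}\}$. The effective number of treatment arms $k_r(n)$ is $\sqrt n$ for one index, $n/\log n$ for two, and $n$ for three or more. The one-index upper bound extends to all VC classes of rankings and all known distributions of characteristics. The two-index case rests on a new anti-concentration bound for planar optimal matching. For squared distance on the unit square we also prove a local limit theorem. It implies that a matched pair, moved into a fresh market, is matched again with probability $(1+o(1))/\log n$.

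## 1 Introduction

An employment agency that assigns caseworkers at random may do better by assigning them according to observed characteristics. Its records of past matches are then an experiment from which a better policy can be learned. For a binary treatment the corresponding problem is well understood. With bounded outcomes and a known propensity score bounded away from zero and one, the minimax regret relative to a class of VC dimension $p$ is of order $\sqrt{p/N}$ (Kitagawa and Tetenov, 2018). No model for outcomes is needed.

Hazard and Kitagawa (2025) point out that matching is different, because the number of treatment arms grows with the number of people treated and each arm has unit capacity. They estimate the cost function and solve an entropy regularized transport problem. For bounded costs, their regret bound is the estimation error multiplied by a factor exponential in the inverse regularization parameter, plus a bias term. With a polynomially consistent cost estimator this yields the rate $\log n/\log N$. They leave open a lower bound and a data-driven choice of regularization.

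This paper asks what can be learned when boundedness is the only restriction on costs, and how the answer depends on the size of the market. At first sight nothing can be learned. The cost function cannot be estimated uniformly, and with continuous characteristics a deterministic matching uses a set of pairs that has probability zero in the training data. A finite market, however, has a random composition. The partner of a given job seeker depends on who else is present, so even a deterministic algorithm induces a bounded density of pairs. The squared $L^2$ norm $\kappa$ of this density acts as the number of treatment arms.

We compute the order of $\kappa$ for policies that minimize a smooth, nondegenerate measure of mismatch between $r$ indices on each side. We then prove matching upper and lower bounds on regret. For a Lipschitz and sufficiently rich $p$-parameter class of these policies, known distributions of characteristics, and $n$ above a constant, the orders are as follows.

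| Indices per side | Effective number of arms | Minimax regret (capped at one) |
|---|---|---|
| $r=1$ | $\sqrt n$ | $\sqrt{p\sqrt n\,\log n/N}$ |
| $r=2$ | $n/\log n$ | $\sqrt{p\,n/N}$ |
| $r\ge3$ | $n$ | $\sqrt{p\,n\log n/N}$ |

The lower bound covers every learning rule, including rules that regularize or otherwise leave the class. A second index thus multiplies the required sample size by about $\sqrt n/\log n$, even when the number of parameters is held fixed. A third index costs a further factor $\log n$, and later ones change only the constants.

The main difficulty is the case $r=2$. It is classical that planar optimal matching moves a typical point by about $\sqrt{\log n/n}$. We need to show that the location of the partner is also spread out at that scale and does not concentrate on a small set. To do so we deform the market in a way that changes its distribution by a controlled factor and moves all local points by about this distance. We show that the optimal assignments of all the deformed markets draw almost all their pairs from one sparse graph. The assignment therefore cannot undo the deformation.

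### 1.1 Related literature

Our criterion follows the treatment choice literature of Manski (2004), Kitagawa and Tetenov (2018) and Athey and Wager (2021). With continuous treatments, Kallus and Zhou (2018) obtain overlap by kernel smoothing, which requires smooth outcomes. Reallocation has been studied with discrete types (Bhattacharya, 2009), single indices (Graham, Imbens and Ridder, 2014), and low-rank rewards (Tang, Chen and Xu, 2026). Chen and You (2026) bound the regret of score-based assignments in terms of the error of estimated welfare. The survey of Opocher (2026) notes the absence of a lower bound in Hazard and Kitagawa (2025). We know of no earlier sharp dependence on market size for unrestricted bounded costs.

Our learning rule combines known devices: clipped importance weights (Ionides, 2008), variance penalties (Swaminathan and Joachims, 2015), and chaining of robust mean estimators (Bartl and Mendelson, 2025). The contribution lies in applying them to the density created by market composition, and in the analysis of that density.

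The theory of random Euclidean matching begins with Ajtai, Komlós and Tusnády (1984). Ambrosio, Stra and Trevisan (2019) proved the planar cost asymptotics predicted by Caracciolo, Lucibello, Parisi and Sicuro (2014). Recent extensions include Armegioiu, Goldman, Grotto and Trevisan (2026) and Xu (2026). Closest to our probabilistic results are approximations of the displacement by the gradient of a solution of the Poisson equation (Ambrosio, Glaudo and Trevisan, 2019; Goldman and Huesmann, 2022; Clozeau and Mattesini, 2023; Goldman, Huesmann and Otto, 2023). To our knowledge, neither a density bound for the bipartite problem nor a local limit theorem has been given. Our deformation adapts the Mermin–Wagner method of statistical mechanics, in the form used for point configurations by Richthammer (2007).

## 2 Framework

### 2.1 The planner's problem

A market consists of job seekers with characteristics $X_1,\dots,X_n\sim\mu$ and caseworkers with characteristics $W_1,\dots,W_n\sim\nu$, all independent, with $n\ge2$. A *policy* $\gamma$ measurably assigns to each market a nonnegative matrix $(\gamma_{ij})$ whose rows and columns sum to $1/n$. By Birkhoff's theorem this is a lottery over one-to-one assignments. A policy is *anonymous* if relabeling either side permutes the matrix accordingly.

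Let $c(x,w)$ be the expected cost of a match. As in Hazard and Kitagawa (2025), there is no interference between matches. The expected average cost of a policy is
$$
\mathcal C(\gamma)=E\sum_{i,j}\gamma_{ij}\,c(X_i,W_j).
$$

**Assumption 1.** The planner knows $\mu$ and $\nu$. She observes i.i.d. triples $(Y_\ell,X_\ell,W_\ell)$, $\ell=1,\dots,N$, independent of the market, with $(X_\ell,W_\ell)\sim\mu\otimes\nu$, $Y_\ell\in[0,1]$ and $E[Y_\ell\mid X_\ell,W_\ell]=c(X_\ell,W_\ell)$.

Past matches were thus formed at random. Knowledge of $\mu$ and $\nu$ plays the role of a known propensity score. It describes an agency with a register of characteristics that is much larger than its sample of outcomes.

Given a class $\Gamma$ of policies, the minimax regret is
$$
R_{N,n}(\Gamma)=\inf_{\hat\gamma}\ \sup_P\ E_{P^N}\Big[\mathcal C(\hat\gamma)-\inf_{\gamma\in\Gamma}\mathcal C(\gamma)\Big].
$$
The supremum is over all conditional laws of $Y\in[0,1]$ given $(X,W)$. The outer infimum is over all rules that map the training data to a policy, which need not belong to $\Gamma$.

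### 2.2 Index policies

Let $Q\subset\mathbb R^r$ be the unit cube or a closed ball of volume one, and fix $\Lambda\ge1$.

**Definition.** A *regular $r$-index policy* chooses a permutation $\sigma$ that minimizes $\sum_i h(a(X_i),b(W_{\sigma(i)}))$, where:

1. $a(X)$ and $b(W)$ are uniformly distributed on $Q$;
2. $h\in C^3(Q\times Q)$, its derivatives of order at most three are bounded by $\Lambda$, and $\Lambda^{-1}|u-v|^2\le h(u,v)\le\Lambda|u-v|^2$;
3. $|\nabla_vh(u,v)-\nabla_vh(u',v)|\ge\Lambda^{-1}|u-u'|$ for all $u,u',v$.

The minimizer is almost surely unique, by Lemma 2 in the Appendix. Condition 1 says that indices are measured in ranks or vector ranks (Chernozhukov, Galichon, Hallin and Henry, 2017). Condition 3 is a quantitative twist condition. These conditions restrict the algorithm, and the true cost $c$ need have no relation to $h$.

The simplest choice is $h(u,v)=|u-v|^2$. The definition also covers maximization of a bilinear score $\tilde x\cdot\tilde w$, as in Dupuy and Galichon (2014), when the indices $\tilde x,\tilde w\in\mathbb R^r$ have smooth positive densities on compact, smooth, uniformly convex domains. To see this, let $\nabla\psi$ be the Brenier map from the law of $\tilde x$ to that of $\tilde w$, and let $R$ be the Brenier map from the uniform law on the ball to the law of $\tilde x$. Both are smooth diffeomorphisms up to the boundary (Caffarelli, 1996; Urbas, 1997). Take $a=R^{-1}(\tilde x)$, $b=(\nabla\psi\circ R)^{-1}(\tilde w)$ and
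$$
h(u,v)=\psi(Ru)-\psi(Rv)-\nabla\psi(Rv)\cdot(Ru-Rv).
$$
This differs from $-\tilde x\cdot\tilde w$ by additively separable terms, which do not affect the assignment. The three conditions hold for some $\Lambda$.

**Assumption 2.** $\Gamma=\{\gamma_\theta:\theta\in\Theta\}$, where $\Theta$ is a subset of the unit ball of $\mathbb R^p$ and $\gamma_\theta$ is a regular $r$-index policy given by $(a_\theta,b_\theta,h_\theta)$. The scores $S_\theta(x,w)=h_\theta(a_\theta(x),b_\theta(w))$ satisfy
$$
\|S_\theta-S_{\theta'}\|_{L^1(\mu\otimes\nu)}\le\Lambda|\theta-\theta'|.
$$

For the lower bound, a fixed fraction of the parameters must actually move the indices.

**Assumption 3.** For each $\delta\in(0,1/\Lambda]$ there are at least $\delta^{-p/\Lambda}$ parameter values that share the same $b_\theta$, any two of which satisfy $\mu(|a_\theta-a_{\theta'}|>\delta)\ge1/\Lambda$.

Section 5.1 verifies both assumptions for linear indices. Throughout, $C$ denotes a constant that depends only on $r$ and $\Lambda$ and may change from line to line. Integrals and norms are taken with respect to $\mu\otimes\nu$, or to Lebesgue measure when the arguments are indices.

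## 3 Estimation and implementation of matching policies

### 3.1 The pair density

Define the *pair density* of a policy and its *effective number of arms* by
$$
q_\gamma(x,w)=\sum_{i,j}E[\gamma_{ij}\mid X_i=x,\,W_j=w],\qquad \kappa(\gamma)=\int q_\gamma^2 .
$$

**Lemma 1.** *The function $q_\gamma$ is the density of a coupling of $\mu$ and $\nu$, and*
$$
0\le q_\gamma\le n,\qquad 1\le\kappa(\gamma)\le n,\qquad \mathcal C(\gamma)=\int q_\gamma c .
$$
*Moreover, $\|q_\gamma-q_{\gamma'}\|_1$ is at most twice the probability that $\gamma$ and $\gamma'$ choose different matrices.*

Hence $N^{-1}\sum_\ell Y_\ell\,q_\gamma(X_\ell,W_\ell)$ is unbiased for $\mathcal C(\gamma)$, with variance at most $\kappa(\gamma)/N$. In an experiment with $K$ equally likely arms, the second moment of the corresponding weight for a deterministic rule is $K$. This explains the name.

For an anonymous policy, $q_\gamma(x,w)/n$ is the probability that $x$ and $w$ are paired when placed in a market with $n-1$ fresh draws on each side. It can be simulated without outcome data. It follows that $\kappa(\gamma)/n$ is the probability that a randomly chosen matched pair is *matched again* in a fresh market.

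### 3.2 Learning a policy: clipped empirical welfare maximization

Write $[t]_\beta=\max\{-\beta,\min\{t,\beta\}\}$. For a function $f$ with $\|f\|_2\le s$ and for $L>0$, estimate $\int fc$ by
$$
\hat m(f;s,L)=\frac1N\sum_{\ell=1}^N Y_\ell\,[f(X_\ell,W_\ell)]_\beta,\qquad \beta=s\sqrt{N/L}.
$$

For a finite list of $M$ policies and $\alpha\in(0,1)$, put $L=\log(2M/\alpha)$ and choose a policy that minimizes
$$
\hat m\big(q_\gamma;\sqrt{\kappa(\gamma)},L\big)+3\sqrt{\kappa(\gamma)L/N}. \tag{1}
$$

For an infinite class we clip at several resolutions. Call a subset of $\Gamma$ an $\epsilon$-net if every $q_\gamma$, $\gamma\in\Gamma$, is within $L^1$ distance $\epsilon$ of the pair density of one of its members. Say that $\Gamma$ has *complexity* $p\ge1$ if, for every $\epsilon\in(0,1]$, it has an $\epsilon$-net with at most $(n/\epsilon)^p$ members.

Let $\Gamma_k$ be such a net for $\epsilon=4^{-k}/n$. Since pair densities lie in $[0,n]$, its radius in $L^2$ is at most $2^{-k}$. For $k\ge1$, give each member of $\Gamma_k$ a nearest parent in $\Gamma_{k-1}$ in the $L^2$ distance. Put $K=\lceil\log_4N\rceil$, $L_k=\log(2|\Gamma_k|)$ and $\bar\kappa=\sup_\Gamma\kappa$. For $\gamma\in\Gamma_K$, let $q_K=q_\gamma$ and let $q_{K-1},\dots,q_0$ be the pair densities of its successive ancestors. Choose $\hat\gamma\in\Gamma_K$ to minimize
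$$
\hat{\mathcal C}(\gamma)=\hat m(q_0;\sqrt{\bar\kappa},L_0)+\sum_{k=1}^K\hat m(q_k-q_{k-1};2^{1-k},L_k). \tag{2}
$$
Implementing a chosen index policy takes one assignment problem per market. The search in (2) can be exponential in $p$, and we make no claim of computational efficiency for it.

## 4 Performance guarantee

The first result applies to arbitrary policies. All proofs are in Appendix A.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) With probability at least $1-\alpha$, the policy chosen by (1) satisfies*
$$
\mathcal C(\hat\gamma)\le\min_\gamma\Big\{\mathcal C(\gamma)+6\sqrt{\kappa(\gamma)\log(2M/\alpha)/N}\Big\},
$$
*where the minimum is over the list.*

*(b) If $\Gamma$ has complexity $p$, the policy chosen by (2) has expected regret at most $C\sqrt{p\,\bar\kappa\log n/N}$, with $C$ universal.*

It remains to find $\kappa$. For a regular policy put $U_i=a(X_i)$ and $V_j=b(W_j)$. Then $q_\gamma(x,w)=q(a(x),b(w))$, where $q$ is the density of $(U_1,V_{\sigma(1)})$ on $Q\times Q$. The next proposition is the main technical result. It says that in the plane, apart from a negligible mass, $q$ is smaller than its trivial bound by a factor of order $\log n$.

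**Proposition 2.** *For every regular two-index policy and every measurable $F:Q\times Q\to[0,1]$,*
$$
\int qF\le\frac{Cn}{\log n}\int F+\frac{C}{(\log n)^3}. \tag{3}
$$

Define
$$
k_1(n)=\sqrt n,\qquad k_2(n)=\frac n{\log n},\qquad k_r(n)=n\quad(r\ge3).
$$

**Theorem 1.** *Every regular $r$-index policy satisfies $k_r(n)/C\le\kappa(\gamma)\le Ck_r(n)$. For $r=1$, $\kappa(\gamma)\le1+\sqrt{\pi n/8}$, and $\kappa(\gamma)\sim\sqrt{\pi n/8}$ as $n\to\infty$.*

The probability of being matched again is therefore of order $n^{-1/2}$, $1/\log n$ or $1$. These are also the orders of the probability that a simple random walk in $\mathbb Z^r$ avoids its starting point for $n$ steps. For squared distance we can identify the planar constant.

**Theorem 2.** *Let $Q=[0,1]^2$, $h(u,v)=|u-v|^2$ and $s_n^2=\log n/(4\pi n)$. The density of $\big(U_1,(V_{\sigma(1)}-U_1)/s_n\big)$ converges in $L^1$ and $L^2$ on $Q\times\mathbb R^2$ to $(u,y)\mapsto(2\pi)^{-1}e^{-|y|^2/2}$. Consequently,*
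$$
\kappa(\gamma)\sim\frac n{\log n}.
$$

We can now state the main result.

**Theorem 3.** *Under Assumptions 1 and 2, for all $n\ge2$ and $N\ge1$,*
$$
R_{N,n}(\Gamma)\le C\min\Big\{1,\sqrt{\frac{p\,k_r(n)\log n}{N}}\Big\},
$$
*and rule (2) attains this bound. If Assumption 3 also holds, then for all $n\ge n_0(r,\Lambda)$ and $N\ge1$,*
$$
R_{N,n}(\Gamma)\ge\frac1C\min\Big\{1,\sqrt{\frac{p\,k_r(n)\log n}{N}}\Big\}.
$$

The lower bound holds for each class satisfying the assumptions. It holds a fortiori for regret against the unrestricted optimal assignment. The factor $\log n$ appears because a larger market distinguishes more policies: indices that differ by a small power of $n$ already generate substantially different pairs.

The least favorable costs vary on the scale of the distance between matched partners. The theorem therefore does not rule out faster rates for a planner who is willing to assume that costs are smooth.

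With one index the regularity conditions can be dropped. A *sorting policy* ranks job seekers by a real function $a$ and caseworkers by a real function $b$, breaks ties by lottery, and pairs equal ranks.

**Corollary 1.** *Suppose Assumption 1 holds, with arbitrary $\mu$ and $\nu$. Let $\Gamma$ be a class of sorting policies for which the sets $\{(x,x'):a(x)<a(x')\}$ and the sets $\{(w,w'):b(w)<b(w')\}$ each form a class of VC dimension at most $p$, where $p\ge1$. Then rule (2) has expected regret at most $C\sqrt{p\sqrt n\,\log n/N}$, with $C$ universal.*

## 5 Examples

### 5.1 Matching on linear indices

Let $X\sim N(0,I_{d_x})$ and $W\sim N(0,I_{d_w})$, with $d_x\ge d_w\ge r$ and $d_x\ge2$. For matrices $A$ and $B$ with $r$ orthonormal rows, put $a(x)=\Phi(Ax)$ and $b(w)=\Phi(Bw)$, where the normal distribution function $\Phi$ acts on each coordinate. Let $h(u,v)=|u-v|^2$. The planner chooses $r$ indices on each side and matches on their percentiles.

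Since $E|\Phi(AX)-\Phi(A'X)|\le\|A-A'\|_F$, Assumption 2 holds with $\theta=(A,B)/\sqrt{2r}$ and $p=r(d_x+d_w)$.

For Assumption 3, fix $B$ and let $\delta\le1/1600$. Let the first row of $A$ range over a $40\delta$-separated subset of the unit sphere with at least $(40\delta)^{-(d_x-1)}\ge\delta^{-p/(8r)}$ elements, and complete the rows arbitrarily. For two such first rows $e,e'$, the inequalities
$$
|e\cdot X|\le2,\qquad |e'\cdot X|\le2,\qquad |(e-e')\cdot X|\ge20\delta
$$
hold together with probability above $1/2$. On that event $|\Phi(e\cdot X)-\Phi(e'\cdot X)|>\delta$, because $\Phi'(2)>1/20$.

Theorem 3 therefore gives the order $\min\{1,\sqrt{(d_x+d_w)k_r(n)\log n/N}\}$, with constants and $n_0$ depending only on $r$. The case $r=1$ shows that the rate in Corollary 1 cannot be improved.

For a sense of scale, Hazard and Kitagawa (2025) report about $300$ matches per month in a Parisian agency, training samples of several million, and simulated gains near one percentage point. At $n=300$, every sorting policy has $\kappa<12$. With $N=5\times10^6$, the unbiased estimator of Section 3.1 has a standard deviation below $0.16$ percentage points, whatever the cost function. The bound for a general policy is $0.78$ points.

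### 5.2 Entropy regularized policies

Fix a bounded cost estimate $\hat c$. Let $\gamma_\eta$ be the policy of Hazard and Kitagawa (2025), which minimizes in each market
$$
\sum_{i,j}\gamma_{ij}\hat c(X_i,W_j)+\frac1\eta\sum_{i,j}\gamma_{ij}\log(n^2\gamma_{ij}).
$$
Let $\gamma^*$ be the optimal assignment for the true cost. The entropy sum lies in $[0,\log n]$, so $\int(q_{\gamma_\eta}-q_{\gamma^*})\hat c\le\log n/\eta$. Lemma 1 and the Cauchy–Schwarz inequality give
$$
\mathcal C(\gamma_\eta)-\mathcal C(\gamma^*)\le\sqrt{\kappa(\gamma_\eta)+\kappa(\gamma^*)}\;\|\hat c-c\|_2+\frac{\log n}\eta .
$$
The coefficient on the estimation error is at most $\sqrt{2n}$ for every $\eta\in(0,\infty]$.

Under Assumption 1, Proposition 1(a) also gives a data-driven choice of $\eta$. Estimate $\hat c$ on one half of the sample, and apply (1) on the other half to any finite grid of values of $\eta$. The chosen policy performs as well as each grid member, up to the statistical error of evaluating that member.

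## 6 Conclusion

The random composition of a finite market makes matching policies learnable without a model for match costs. For regular index policies the price is an effective number of arms of order $\sqrt n$, $n/\log n$ or $n$, and for rich classes no learning rule avoids it.

Three questions remain. We have not determined the sharp rates when $\mu$ and $\nu$ must be estimated from the same $N$ observations. We expect $\kappa\sim n/\log n$ for every regular two-index policy, but have proved the constant only for squared distance on the square. Finally, it would be useful to attain the rate of Theorem 3 by a method that remains fast when $p$ is large.

## Appendix A Proofs

### A.1 Lemma 1 and Proposition 1

For bounded $f$ we have $\int q_\gamma f=E\sum_{i,j}\gamma_{ij}f(X_i,W_j)$. This gives the marginals and the formula for $\mathcal C$. Since $\gamma_{ij}\le1/n$, we have $q_\gamma\le n$, and then $1\le\kappa\le n$ because $\int q_\gamma=1$. Jensen's inequality gives $\|q_\gamma-q_{\gamma'}\|_1\le E\sum_{i,j}|\gamma_{ij}-\gamma'_{ij}|$, and the sum is at most two. This proves Lemma 1.

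Now let $Z=Y[f(X,W)]_\beta$. Then $|Z|\le\beta$, $EZ^2\le s^2$ and $|EZ-\int fc|\le s^2/\beta$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
$$
E\exp\Big\{\pm\frac N\beta\Big(\hat m(f;s,L)-\int fc\Big)\Big\}\le e^{2Ns^2/\beta^2}=e^{2L}. \tag{4}
$$
By Markov's inequality, $|\hat m-\int fc|\le3s\sqrt{L/N}$ with probability at least $1-2e^{-L}$. By a union bound, with probability at least $1-\alpha$, criterion (1) lies between $\mathcal C(\gamma)$ and $\mathcal C(\gamma)+6\sqrt{\kappa(\gamma)L/N}$ for every listed policy. This proves (a).

For at most $M$ functions of norm at most $s$, and $L=\log(2M)$, inequality (4) and Jensen's inequality give $E\max_f|\hat m-\int fc|\le3s\sqrt{L/N}$. At level $k$ of (2) there are at most $|\Gamma_k|$ functions, and $L_k\le Cp(k+\log n)$. Therefore
$$
E\max_{\Gamma_K}|\hat{\mathcal C}-\mathcal C|\le3\sqrt{\bar\kappa L_0/N}+3\sum_{k\ge1}2^{1-k}\sqrt{L_k/N}\le C\sqrt{p\,\bar\kappa\log n/N}.
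$$
Expected regret is at most twice this quantity plus the approximation error $2^{-K}\le N^{-1/2}$. This proves (b). ∎

### A.2 Preliminaries on regular policies

Put $d_n=k_r(n)^{-1/r}$. We use the classical bound
$$
E\min_\sigma\frac1n\sum_i|U_i-V_{\sigma(i)}|^2\le Cd_n^2
$$
for independent uniform samples in the cube. For $r=1$ it follows from the variances of uniform order statistics. For $r=2$ see Ajtai, Komlós and Tusnády (1984), and for $r\ge3$ see, for example, Goldman and Trevisan (2021). It transfers to the ball through a bi-Lipschitz volume-preserving map (Griepentrog, Höppner, Kaiser and Rehberg, 2008). Writing $T=\min_\sigma\sum_ih(U_i,V_{\sigma(i)})$, condition 2 gives
$$
ET\le Cnd_n^2,\qquad \int q(u,v)|u-v|^2\le Cd_n^2. \tag{5}
$$

Part (b) of the next lemma is a geometric version of the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

**Lemma 2.** *(a) For $u\ne u'$, $t\in\mathbb R$, $\delta>0$ and any ball $B$ of radius $L$, the set*
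$$
\{v\in B\cap Q:\ |h(u,v)-h(u',v)-t|\le\delta\}
$$
*has volume at most $CL^{r-1}\delta/|u-u'|$.*

*(b) The probability that two distinct permutations both have total score at most $T+\delta$ is at most $Cn^3\sqrt\delta$.*

*Proof.* The function $[h(u,\cdot)-h(u',\cdot)]/|u-u'|$ has a gradient of norm at least $1/\Lambda$ and a Hessian bounded by $C$. Hence $B\cap Q$ can be covered by $C$ convex subsets, on each of which the function increases at rate at least $1/(2\Lambda)$ in some fixed direction. Fubini's theorem gives (a).

For (b), let $T_{ij}$ be the optimal total score after removing $U_i$ and $V_j$. On the event in question there are $j$ and $i\ne i'$ with
$$
|h(U_i,V_j)+T_{ij}-h(U_{i'},V_j)-T_{i'j}|\le\delta .
$$
Neither $T_{ij}$ nor $T_{i'j}$ depends on $V_j$. By (a), for fixed $i,i',j$ this has probability at most
$$
E\min\{1,C\delta/|U_1-U_2|\}\le C\sqrt\delta\,E|U_1-U_2|^{-1/2}\le C\sqrt\delta .
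$$
Sum over $i,i',j$. ∎

### A.3 Proposition 2

We may assume that $n$ exceeds a constant depending on $\Lambda$. All $o(1)$ terms below depend only on $n$ and $\Lambda$. Set
$$
\tau=\sqrt{\frac{\log n}n},\quad \rho=\frac{(\log n)^2}{\sqrt n},\quad R_1=n^{-1/40},\quad R_2=n^{-1/80},\quad \varepsilon=n^{-2/5},\quad \delta=n^{-6/5}.
$$

**Step 1: localization.** By (5), pairs with $|u-v|>\rho$ have $q$-mass at most $C(\log n)^{-3}$. Pairs with $u$ within $2R_2$ of $\partial Q$ have mass at most $CR_2$. The remaining values of $u$ can be split into $CR_1^{-2}=Cn^{1/20}$ pieces, each contained in a disc $B(z,R_1/2)$ such that $B(z,R_2)$ lies in the interior of $Q$. It therefore suffices to prove
$$
\int qF\le C\tau^{-2}\int F+n^{-1/10+o(1)} \tag{6}
$$
when $F$ vanishes outside $\{|u-z|\le R_1/2,\ |u-v|\le\rho\}$ for such a $z$.

**Step 2: nearly optimal pairs form a sparse graph.** Let $(f_i,g_j)$ be the optimal dual solution of smallest norm for the assignment problem, and put $\Delta_{ij}=h(U_i,V_j)-f_i-g_j\ge0$. For every permutation $\sigma'$,
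$$
\sum_i\Delta_{i\sigma'(i)}=\sum_ih(U_i,V_{\sigma'(i)})-T. \tag{7}
$$
Let $G$ be the bipartite graph of pairs $(i,j)$ with $|U_i-V_j|\le2\rho$ and $\Delta_{ij}\le\delta$. Put $k=\lceil10\log\log n\rceil$ and $L=4k\rho$. Let $Z$ be the number of edges of $G$ that lie on a cycle of length at most $2k$.

Suppose $i_1,j_1,\dots,i_m,j_m$ is a cycle of $G$, with $2\le m\le k$ and $i_{m+1}=i_1$. All its points are within $L$ of $U_{i_1}$. The dual variables cancel around the cycle, so
$$
\Big|\sum_{l=1}^m\big[h(U_{i_l},V_{j_l})-h(U_{i_{l+1}},V_{j_l})\big]\Big|\le m\delta .
$$
These two necessary conditions involve only the $2m$ points of the cycle. To bound their probability, first integrate over $V_{j_1}$. By Lemma 2(a) this gives at most $CLm\delta/|U_{i_1}-U_{i_2}|$. Integrating next over $U_{i_2}\in B(U_{i_1},L)$ gives $CL^2m\delta$. Each of the remaining $2m-3$ points other than $U_{i_1}$ contributes a factor at most $\pi L^2$. There are at most $n^{2m}$ choices of labels, so
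$$
EZ\le C\sum_{m=2}^km^2n^2\delta\,(\pi nL^2)^{2m-2}\le n^{4/5}e^{C(\log\log n)^2}=n^{4/5+o(1)}. \tag{8}
$$

Let $\mathcal E$ be the event that each of the $2n$ sample points has fewer than $(\log n)^6$ sample points within distance $L$. Since $nL^2=o((\log n)^5)$, Chernoff's bound gives $P(\mathcal E^c)\le1/n$. On $\mathcal E$, let $G'$ be $G$ with the $Z$ edges above deleted. On $\mathcal E^c$, let $G'$ have no edges.

No subgraph of $G'$ has minimum degree three or more. If one did, there would be at least $2^k>(\log n)^6$ nonbacktracking walks of length $k$ from any of its vertices. Their endpoints would be distinct, since $G'$ has no cycle of length at most $2k$, and would lie within distance $L$ of the starting point. This contradicts $\mathcal E$. Removing vertices of degree at most two, one at a time, we conclude that
$$
\text{any }m\text{ vertices span at most }2m\text{ edges of }G'. \tag{9}
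$$

**Step 3: a deformation that nearly preserves the objective.** Both $h$ and its gradient vanish on the diagonal. Differentiating along the diagonal shows that, at $(u,u)$,
$$
h_{uu}=h_{vv}=-h_{uv}=:H(u).
$$
The symmetric matrix $H$ has bounded $C^1$ norm and satisfies $H\succeq(2/\Lambda)I$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty]$. For $t\in\mathbb R^2$ define
$$
\psi_t(u)=\chi\Big(\frac{\log(R_2/|u-z|)}{\log(R_2/R_1)}\Big)\,t\cdot(u-z),\qquad \xi_t=H^{-1}\nabla\psi_t,\qquad \Psi_t(u)=u+\xi_t(u).
$$
The field $\xi_t$ is linear in $t$, vanishes outside $B(z,R_2)$, and equals $H^{-1}t$ on $B(z,R_1)$. For $t\in I_\tau:=[-\tau,\tau]^2$, differentiation gives $|\xi_t|\le C\tau$ and $\|D\xi_t\|+\|D^2\psi_t\|\le\tau\omega$, where
$$
\omega(u)=C\,\mathbf 1\{|u-z|\le R_2\}+C\,\frac{\mathbf 1\{R_1\le|u-z|\le R_2\}}{|u-z|\log n}.
$$
In particular,
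$$
\tau\omega\le\varepsilon,\qquad \int_Q\omega^2\le\frac C{\log n}. \tag{10}
$$
The second bound is where dimension two matters. The first shows that $\Psi_t$ is a $C^1$ diffeomorphism of $Q$.

Take $s,t\in I_\tau$ and $u,v\in Q$, and write $y=u-v$ and $e=\xi_s(u)-\xi_t(v)$. At $(u,v)$ we have $h_u=H(v)y+O(|y|^2)$ and $h_v=-H(v)y+O(|y|^2)$. The Hessian of $h$ differs by $O(|y|)$ from its value at $(v,v)$. Taylor's formula therefore gives
$$
h(\Psi_su,\Psi_tv)=h(u,v)+y^\top H(v)e+\tfrac12e^\top H(v)e+O\big(\tau(|y|^2+\tau^2)\big).
$$
Now $e=\xi_{s-t}(v)+O(\varepsilon|y|)$, and
$$
y^\top H(v)\xi_{s-t}(v)=y\cdot\nabla\psi_{s-t}(v)=\psi_{s-t}(u)-\psi_{s-t}(v)+O(\varepsilon|y|^2).
$$
Since $\tau\le\varepsilon$ and $|y|^2\le\Lambda h(u,v)$, it follows that
$$
h(\Psi_su,\Psi_tv)=h(u,v)+\psi_{s-t}(u)+B_{st}(v)+O\big(\varepsilon(h(u,v)+\tau^2)\big), \tag{11}
$$
where $B_{st}=-\psi_{s-t}+\frac12\xi_{s-t}^\top H\xi_{s-t}$.

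Let $\sigma_{st}$ be the optimal assignment of the deformed points $(\Psi_sU_i)$ and $(\Psi_tV_j)$. The separable terms in (11) have the same sum under every permutation. Comparing $\sigma_{st}$ with $\sigma$ in the deformed market gives
$$
(1-C\varepsilon)\sum_ih(U_i,V_{\sigma_{st}(i)})\le(1+C\varepsilon)T+C\varepsilon\log n .
$$
By (7), simultaneously for all $s,t\in I_\tau$,
$$
\#\{i:\Delta_{i\sigma_{st}(i)}>\delta\}\le C\varepsilon(T+\log n)/\delta. \tag{12}
$$

**Step 4: the change of measure is controlled.** For each $s,t\in I_\tau$, a change of variables gives
$$
n\int qF=E\Big[J_{st}\sum_iF(\Psi_sU_i,\Psi_tV_{\sigma_{st}(i)})\Big],\qquad J_{st}=\prod_i\det D\Psi_s(U_i)\prod_j\det D\Psi_t(V_j). \tag{13}
$$
We have
$$
0<\det D\Psi_t=1+\operatorname{div}\xi_t+\det D\xi_t\le\exp(\operatorname{div}\xi_t+\tau^2\omega^2).
$$
The logarithm of the resulting bound on $J_{st}$ is affine in $(s,t)$. Hence $J_{st}\le\bar J$, where $\bar J$ is the maximum of that bound over the $16$ corners of $I_\tau^2$. Since $\int_Q\operatorname{div}\xi_t=0$, independence and (10) give
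$$
E\bar J^2\le16\Big(1+C\tau^2\int_Q\omega^2\Big)^{2n}\le C. \tag{14}
$$

**Step 5: averaging over deformations.** If $F(\Psi_sU_i,\Psi_tV_j)\ne0$, then $|U_i-V_j|\le2\rho$ and both points lie in $B(z,R_1)$. By (12), the number of nonzero terms in (13) that do not come from edges of $G'$ is at most
$$
Z^*=\min\big\{n,\ n\mathbf 1_{\mathcal E^c}+Z+C\varepsilon(T+\log n)/\delta\big\}.
$$
By (5) and (8), $EZ^*\le n^{4/5+o(1)}$. Thus $E[\bar JZ^*]\le C(nEZ^*)^{1/2}\le n^{9/10+o(1)}$, and
$$
n\int qF\le E\Big[\bar J\sum_{(i,j)\in G'}F(\Psi_sU_i,\Psi_tV_j)\Big]+n^{9/10+o(1)}. \tag{15}
$$
Neither $\bar J$ nor $G'$ depends on $(s,t)$. Draw $(s,t)$ uniformly from $I_\tau^2$. For fixed $U_i,V_j\in B(z,R_1)$, the pair
$$
(\Psi_sU_i,\Psi_tV_j)=\big(U_i+H(U_i)^{-1}s,\ V_j+H(V_j)^{-1}t\big)
$$
has density at most $C\tau^{-4}$, and each point moves by at most $C\tau$. Let $M(u,v)$ be the number of $U_i$ within $C\tau$ of $u$ plus the number of $V_j$ within $C\tau$ of $v$. By (9), the average over $(s,t)$ of the sum in (15) is at most
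$$
C\tau^{-4}\int F(u,v)\,2M(u,v)\,du\,dv .
$$
Since $n\tau^2\ge1$, we have $EM(u,v)^2\le C(n\tau^2)^2$. By (14), $E[\bar JM(u,v)]\le Cn\tau^2$. Substituting in (15) and dividing by $n$ proves (6). ∎

### A.4 Theorem 1

By (5), the band $A_K=\{|u-v|\le Kd_n\}$ satisfies
$$
\int_{A_K}q\ge1-\frac C{K^2},\qquad \operatorname{vol}(A_K)\le\frac{CK^r}{k_r(n)}. \tag{16}
$$
The lower bound follows from $\kappa\ge(\int_{A_K}q)^2/\operatorname{vol}(A_K)$ with $K$ a large constant. The upper bound for $r\ge3$ is in Lemma 1. For $r=2$, take $F=q/n$ in (3).

For $r=1$, condition 3 implies that $h_{uv}$ never vanishes. It is negative on the diagonal, so $h$ is strictly submodular and the policy sorts. Hence $q(u,v)=n^{-1}\sum_kg_k(u)g_k(v)$, where $g_k$ is the density of the $k$th of $n$ uniform order statistics. This is the copula density of Baker (2008) and the Bernstein–Durrmeyer kernel, whose spectrum is known (Derriennic, 1981). We recall the computation.

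The integral operator with kernel $q$ is symmetric, and its range consists of polynomials of degree below $n$. For $j<n$ it maps $v^j$ to
$$
\frac{E[(B+1)\cdots(B+j)]}{(n+1)\cdots(n+j)},\qquad B\sim\operatorname{Binomial}(n-1,u).
$$
This is a polynomial in $u$ of degree $j$ with leading coefficient $\lambda_j=\prod_{i=1}^j\frac{n-i}{n+i}$. These coefficients are the nonzero eigenvalues, so $\kappa=\sum_{j=0}^{n-1}\lambda_j^2$.

The inequality $(1-t)/(1+t)\le e^{-2t}$ for $t\in[0,1]$ gives $\lambda_j^2\le e^{-2j^2/n}$, and hence $\kappa\le1+\sqrt{\pi n/8}$. Also $\lambda_{\lfloor t\sqrt n\rfloor}^2\to e^{-2t^2}$ for each $t>0$. Dominated convergence gives $\kappa\sim\sqrt{\pi n/8}$. ∎

### A.5 Theorem 2

Write $D_i=V_{\sigma(i)}-U_i$. Ambrosio, Stra and Trevisan (2019) prove for the square that
$$
E|D_1|^2\sim\frac{\log n}{2\pi n}=2s_n^2. \tag{17}
$$
The first two steps derive a central limit theorem from (17), following the linearization method of the papers cited in Section 1.1. The last two upgrade it to convergence of densities.

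**Step 1: linearization.** Put $M=\lfloor\sqrt n/\log n\rfloor$. For $k\in\{1,\dots,M\}^2$, let $e_k(u)=2\cos(\pi k_1u_1)\cos(\pi k_2u_2)$ and $\lambda_k=\pi^2|k|^2$. These functions are orthonormal with mean zero, $\int|\nabla e_k|^2=\lambda_k$, and $\sum_k\lambda_k^{-1}\sim ns_n^2$. Define
$$
z_k=\frac1n\sum_j\big(e_k(V_j)-e_k(U_j)\big),\qquad \phi=\sum_k\frac{z_ke_k}{\lambda_k},\qquad K(u,v)=\sum_k\frac{\nabla e_k(u)\,e_k(v)}{\lambda_k}.
$$
Then $\nabla\phi(u)=n^{-1}\sum_j[K(u,V_j)-K(u,U_j)]$ and $|K|\le CM$. Conditioning on $U_1$ gives
$$
E|\nabla\phi(U_1)|^2=\frac{2n-1}{n^2}\sum_k\lambda_k^{-1}+O(M^2/n^2)\sim2s_n^2. \tag{18}
$$

Each entry of $D^2\phi(u)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $CM^2$. By Bernstein's inequality, it exceeds $(\log n)^{-1/4}$ in absolute value with probability at most $2\exp(-(\log n)^{3/2}/C)$. The second and third derivatives of $\phi$ are always bounded by $CM^3$. A union bound over a grid of mesh $n^{-2}$ therefore gives $\|D^2\phi\|_\infty\le C(\log n)^{-1/4}$, outside an event whose probability decays faster than any power of $n$. It follows that $E[\|D^2\phi\|_\infty T/n]=o(s_n^2)$.

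Taylor's formula gives
$$
\sum_k\frac{z_k^2}{\lambda_k}=\frac1n\sum_i\big(\phi(V_{\sigma(i)})-\phi(U_i)\big)=\frac1n\sum_iD_i\cdot\nabla\phi(U_i)+O(\|D^2\phi\|_\infty T/n).
$$
Since $Ez_k^2=2/n$, exchangeability yields $E[D_1\cdot\nabla\phi(U_1)]\sim2s_n^2$. Together with (17) and (18), this shows that $E|D_1-\nabla\phi(U_1)|^2=o(s_n^2)$. Thus $D_1/s_n-A_n-B_n\to0$ in mean square, where
$$
A_n=-\frac1{ns_n}\sum_jK(U_1,U_j),\qquad B_n=\frac1{ns_n}\sum_jK(U_1,V_j).
$$

**Step 2: normal limits.** Fix $u$ in the interior of $Q$. The covariance matrix of $K(u,V_1)$ is $\sum_k\lambda_k^{-2}\nabla e_k(u)\nabla e_k(u)^\top$. By the double-angle formulas, it equals $\frac12(\sum_k\lambda_k^{-1})I$ plus oscillating sums. Each of these has coefficients proportional to $k_ak_b/|k|^4$, with $a,b\in\{1,2\}$, and contains a sine or cosine of $2\pi k_1u_1$ or of $2\pi k_2u_2$.

As a function of $k_1$, each coefficient has supremum and total variation at most $C/k_2^2$, and symmetrically in $k_2$. Summation by parts shows that the oscillating sums stay bounded as $n\to\infty$. Since $M/(ns_n)\to0$, Lindeberg's theorem shows that, given $U_1=u$, each of $A_n$ and $B_n$ converges in law to $N(0,I/2)$.

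**Step 3: log-concavity.** Given $\mathbf U=(U_1,\dots,U_n)$, the vector $(V_{\sigma(1)},\dots,V_{\sigma(n)})$ has constant density $n!$ on
$$
\Big\{v\in Q^n:\ \sum_iU_i\cdot v_i\ge\sum_iU_i\cdot v_{\sigma'(i)}\ \text{ for every permutation }\sigma'\Big\}.
$$
This set is convex. Marginals of log-concave densities are log-concave (Prékopa, 1973), and $A_n$ is a function of $\mathbf U$. Hence the conditional density $f_n$ of $D_1/s_n-A_n$ given $\mathbf U$ is log-concave.

By Steps 1 and 2, this conditional law converges weakly, in probability, to $N(0,I/2)$. If log-concave densities converge weakly to a density, they converge in $L^1$ (Cule and Samworth, 2010, Proposition 2). Writing $\varphi_t$ for the density of $N(0,tI)$, we obtain $E\|f_n-\varphi_{1/2}\|_1\to0$.

The density in the theorem is
$$
\tilde q_n(u,y)=s_n^2\,q(u,u+s_ny)=E[f_n(y-A_n)\mid U_1=u],
$$
with $q$ extended by zero. It is within $o(1)$ in $L^1$ of $E[\varphi_{1/2}(y-A_n)\mid U_1=u]$. By Step 2, the latter converges almost everywhere to $\varphi_1(y)$. Scheffé's lemma gives $\tilde q_n\to\varphi_1$ in $L^1$.

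**Step 4: convergence in $L^2$.** Apply (3) to the indicator of $\{q>C_0s_n^{-2}\}$, where $C_0\ge1$ is a large constant. This gives $\int(\tilde q_n-C_0)_+\le C(\log n)^{-3}$. Since $\tilde q_n\le ns_n^2\le\log n$, we also have $\int(\tilde q_n-C_0)_+^2\to0$. The bounded functions $\min\{\tilde q_n,C_0\}$ converge to $\varphi_1$ in $L^1$, and hence in $L^2$. So $\tilde q_n\to\varphi_1$ in $L^2$, and
$$
\kappa=s_n^{-2}\int\tilde q_n^2\sim\frac1{4\pi s_n^2}=\frac n{\log n}.\qquad∎
$$

### A.6 Theorem 3

**Upper bound.** Suppose $\gamma_\theta$ and $\gamma_{\theta'}$ choose different assignments. For any $\delta>0$, either the event of Lemma 2(b) occurs for $\theta$, or
$$
\sum_{i,j}|S_\theta(X_i,W_j)-S_{\theta'}(X_i,W_j)|>\delta/2 .
$$
By Markov's inequality, the probability of disagreement is at most $Cn^3\sqrt\delta+2\Lambda n^2|\theta-\theta'|/\delta$. Take $\delta=|\theta-\theta'|^{2/3}$. Lemma 1 gives
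$$
\|q_{\gamma_\theta}-q_{\gamma_{\theta'}}\|_1\le Cn^3|\theta-\theta'|^{1/3}.
$$
For $t\le1$, the set $\Theta$ has a Euclidean $t$-net with at most $(3/t)^p$ elements. Hence $\Gamma$ has complexity $Cp$. Now apply Proposition 1(b) and Theorem 1, and note that regret never exceeds one.

**Lower bound.** By (16), we can choose $K=K(r,\Lambda)$ so that the sets $A_\theta=\{(x,w):|a_\theta(x)-b_\theta(w)|\le Kd_n\}$ satisfy
$$
\int_{A_\theta}q_{\gamma_\theta}\ge1-\frac1{8\Lambda},\qquad (\mu\otimes\nu)(A_\theta)\le\frac{C_1}{k_r(n)}, \tag{19}
$$
where $C_1=C_1(r,\Lambda)$. Apply Assumption 3 with $\delta=2Kd_n$. For $n\ge n_0(r,\Lambda)$ it supplies $M\ge16$ parameter values, with $M$ finite and $\log M\ge p\log n/C$.

For each of these values, let $P_\theta$ make $Y$ conditionally Bernoulli with mean $\frac12-\zeta\mathbf 1_{A_\theta}(X,W)$, where
$$
\zeta=\min\Big\{\frac14,\sqrt{\frac{k_r(n)\log M}{16C_1N}}\Big\}.
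$$
Let $P_0$ make $Y$ a fair coin independent of $(X,W)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
KL(P_\theta^N\|P_0^N)\le4N\zeta^2C_1/k_r(n)\le\tfrac14\log M .
$$
By Fano's inequality, no estimator identifies a uniformly drawn $\theta$ with probability above $\frac14+\log2/\log M\le\frac12$.

For any policy $\gamma$, put $m_\theta(\gamma)=\int_{A_\theta}q_\gamma$. Its cost under $P_\theta$ is $\frac12-\zeta m_\theta(\gamma)$. The chosen parameter values share the same $b$, so
$$
A_\theta\cap A_{\theta'}\subset\{(x,w):|a_\theta(x)-a_{\theta'}(x)|\le\delta\}.
$$
The first marginal of $q_\gamma$ is $\mu$. Therefore $m_\theta(\gamma)+m_{\theta'}(\gamma)\le2-1/\Lambda$ for $\theta\ne\theta'$, and at most one $\theta$ has $m_\theta(\gamma)>1-1/(2\Lambda)$.

Given a learning rule $\hat\gamma$, estimate $\theta$ by this value when it exists. Fano's bound implies that the average over $\theta$ of $E_{P_\theta^N}m_\theta(\hat\gamma)$ is at most $1-1/(4\Lambda)$. By (19), the average regret is at least $\zeta/(8\Lambda)$, which has the stated order. ∎

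### A.7 Corollary 1

Let $F$ be the distribution function of $a(X)$. Using independent uniform lottery numbers $\xi_i$, set
$$
U_i=(1-\xi_i)F(a(X_i)-)+\xi_iF(a(X_i)),
$$
and define $V_j$ in the same way from $b$. These variables are independent and uniform, and the sorting policy pairs them in order. Thus $q_\gamma(x,w)=E[q(U_1,V_1)\mid X_1=x,W_1=w]$, where $q$ is the one-index density of Section A.4. Jensen's inequality gives $\kappa(\gamma)\le1+\sqrt{\pi n/8}$.

Under any probability measure, a class of sets of VC dimension at most $p$ has an $L^1$ net of radius $t\le1$ with at most $e(p+1)(2e/t)^p$ members (Haussler, 1995). Apply this to the two classes of comparison sets, under $\mu^2$ and $\nu^2$. Assign each policy to a pair of nearest net elements, and keep one policy for each pair that occurs.

The comparison sets of any policy differ from those of its representative with probability at most $2t$ on each side. Except with probability at most $4n^2t$, the two policies therefore induce the same weak orders on the market and choose the same matrix. Taking $t=\epsilon/(8n^2)$ and using Lemma 1 shows that $\Gamma$ has complexity $Cp$. Proposition 1(b) completes the proof. ∎
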